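# One-Shot Distributed Source Simulation: The Worst-Case Price of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed source simulation, receivers who share a classical seed but cannot communicate must approximately prepare a separable state. We determine, up to a constant factor, how many values the seed must take for the hardest target. For two receivers of dimensions $d_A\le d_C\le 2^{d_A}$, trace-norm error $\varepsilon$ below an absolute constant, and a seed that need not be uniform, this number is
$$\Theta\big(d_Ad_C\,\min\{1/\varepsilon,d_A\}\,\min\{1/\varepsilon,d_C\}\big).$$
For equal dimensions it is $\Theta(\min\{d^2/\varepsilon^2,d^4\})$. It follows that the optimal coefficient of $\log(1/\varepsilon)$ in the one-shot achievability bound of George, Hsieh and Chitambar is $2$, and that their cardinality bounds have the optimal order in the stated range of dimensions. For unequal dimensions there is an intermediate regime in which the seed size grows only as $1/\varepsilon$. We attain it with a code in which one receiver corrects the sampling error. This code can beat every protocol whose output stays in the support of the target by a factor of order $\sqrt{d_C/d_A}$. We prove the corresponding bounds for any fixed number of receivers.

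## I. Introduction

Shared randomness is the resource from which non-communicating parties build separable quantum states. Wyner [1] determined how much of it is needed per copy of a classical source, and Hayashi [2] extended the result to separable states. George, Hsieh and Chitambar [3] then studied a single copy at a prescribed error $\varepsilon$. They bound the seed length from below by a smooth max common information. They bound it from above by a quantity of the same kind plus a correction $\frac52\log(1/\varepsilon_2)+O(1)$, where $\varepsilon_2$ is the part of the error not spent on smoothing. They also show that the auxiliary variable in these quantities needs at most $d_A^2d_C^2$ letters.

These results leave a wide gap at high accuracy. A classical target on $d\times d$ letters can be prepared exactly from $\log d$ shared bits. For a quantum target, the max common information is at most $2\log d$, so it can never certify a larger cost. The general bound for exact preparation, however, is $4\log d$. We ask how the worst-case cost depends on $\varepsilon$ between these two values.

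**Brief Summary of Results.** For $d_A\le d_C\le 2^{d_A}$ and $\varepsilon$ below an absolute constant, Theorem 1 gives the worst-case seed length up to an additive constant.

| Error | Worst-case seed length | Attained by |
|---|---|---|
| $\varepsilon\ge 1/d_A$ | $\log(d_Ad_C)+2\log(1/\varepsilon)$ | soft covering |
| $1/d_C\le\varepsilon\le 1/d_A$ | $\log(d_A^2d_C)+\log(1/\varepsilon)$ | corrected sampling (Theorem 8) |
| $\varepsilon\le 1/d_C$ | $2\log(d_Ad_C)$ | Carathéodory's theorem |

The first and third upper bounds are standard. Our contributions are the second upper bound and a converse that matches all three. The converse allows arbitrary mixed local states and arbitrary seed distributions. We also show that the middle regime disappears if the output must lie in the support of the target, or if error is measured in purified distance (Theorem 2).

**Contribution in Relation to Previous Work.** Quantum soft covering is well understood, including error exponents [4], second-order rates [5] and strong converse exponents [6]. Converses for that problem concern codewords taken from a given ensemble. They do not apply to a simulator that is free to use any product states.

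The number of pure product states in an *exact* decomposition was studied in [7]–[11]. The general lower bounds in those works come from dimension counting and have order $d^3$ on $\mathbb C^d\otimes\mathbb C^d$ [9], [10]. They give no estimate at a prescribed positive error. Subspaces containing finitely many product vectors give further exact bounds [11], and finite zero sets play the same role in moment problems [12]. Lower bounds of order $1/\varepsilon^2$ for the approximate Carathéodory problem are known for specially chosen point sets [13]. We know of no earlier quantitative lower bound for approximate simulation with an unrestricted seed that exceeds $d_Ad_C$.

Our converse draws on quantum fingerprinting [14] and on consistency tests for unentangled proofs [15]. Bounded penalties that force nearly discrete product states also appear in recent work on extension complexity [16]. The sign-matrix lemma we use is a standard Rademacher argument in the spirit of [17], [18].

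Our code uses the idea of calibrating a sample to known moments [19]. Its sampling step is a randomized form of the barrier method of Batson, Spielman and Srivastava [20], as developed in [21] and for least squares in [22], [23]. The $1/\varepsilon$ dependence parallels the regression bound of Chen and Price [22]. What we add is a way to carry out the calibration through one receiver's quantum state.

**Structure of Paper.** Section II fixes notation and Section III states the results. Sections IV and V prove achievability and the converse, for any number of receivers. Section VI lists open problems.

## II. Technical Background & Notation

**General Notation.** Logarithms are binary. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, and $\|v\|$ for the length of a vector. Inverses of states are taken on their supports. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and the purified distance is $P=\sqrt{1-F}$.

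There are $m\ge2$ receivers, with spaces $A_1,\dots,A_m$ of dimensions $2\le d_1\le\dots\le d_m$. We put $D=\prod_i d_i$. For $m=2$ we call the spaces $A$ and $C$. The set $\mathrm{Sep}$ consists of the fully separable states, that is, the mixtures of product states $\alpha_1\otimes\dots\otimes\alpha_m$.

**Operational Quantities.** A seed with $M$ values lets the receivers prepare exactly the mixtures of at most $M$ product states. The factors may be mixed. For $\rho\in\mathrm{Sep}$ we define:

- $M^\varepsilon(\rho)$, the least $M$ for which such a mixture $\sigma$ has $\|\sigma-\rho\|_1\le\varepsilon$;
- $M_S^\varepsilon(\rho)$, the same with the added condition $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$;
- $M_P^\varepsilon(\rho)$, the least $M$ for which such a mixture has $P(\sigma,\rho)\le\varepsilon$.

The correlation of formation of [3] is $C_F^\varepsilon(\rho)=\log M^\varepsilon(\rho)$. Its version with a uniform seed is $C^\varepsilon_{U,F}(\rho)\ge C_F^\varepsilon(\rho)$. Any code whose codewords are components of an exact decomposition of $\rho$ satisfies the support condition, however they are chosen and weighted.

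The max common information $C_{\max}(\rho)$ is the least $k$ such that $\rho=\sum_xp_x\omega_x$ with product states $\omega_x\le2^k\tau$ for a single state $\tau$. Its smooth version $C^\delta_{\max}(\rho)$ is the minimum of $C_{\max}$ over separable states within purified distance $\delta$ of $\rho$. These definitions are equivalent to those in [3]. Taking $\tau$ maximally mixed gives
$$C^\delta_{\max}(\rho)\le C_{\max}(\rho)\le\log D. \tag{1}$$

**Leakage.** Let $\lambda(\sigma,\rho)$ be the weight that $\sigma$ places on the kernel of $\rho$. Measuring the projector onto that kernel, and using the Fuchs–van de Graaf inequality, gives
$$\lambda(\sigma,\rho)\le\|\sigma-\rho\|_1\le2P(\sigma,\rho),\qquad \lambda(\sigma,\rho)\le P(\sigma,\rho)^2. \tag{2}$$

**Standard Facts.** We use the following results.

- **(F1)** Every state in $\mathrm{Sep}$ is a mixture of at most $D^2$ pure product states, by Carathéodory's theorem [7].
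- **(F2)** If $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$, then $F(\sigma,\rho)\ge1/\operatorname{Tr}[\sigma^2\rho^{-1}]$. This follows from the ordering of Rényi divergences [24].
- **(F3)** The unit sphere of $\mathbb C^n$ has an $\eta$-net with at most $(1+2/\eta)^{2n}$ points. A $t\times t$ matrix $s$ of independent uniform signs has $\mathbb E\|s\|_\infty=O(\sqrt t)$ [25].
- **(F4)** Let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\varphi(0)=0$. For a bounded set $\mathcal Y\subset\mathbb R^n$ and independent uniform signs $s_j$,
$$\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_js_j\varphi(y_j)\Big|\le2\,\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_js_jy_j\Big|.$$
This is the contraction principle [26, Theorem 4.12].

## III. Main Results and Summary of Technical Barriers

### A. The Worst-Case Seed Size

Put
$$\Gamma=\min\Big\{\frac D{\varepsilon^2},\ \frac{D^2}{d_m\varepsilon},\ D^2\Big\},\qquad \Gamma_0=\min\Big\{\frac D{\varepsilon^2},\ D^2\Big\}.$$
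For two receivers, $\Gamma=d_Ad_C\min\{1/\varepsilon,d_A\}\min\{1/\varepsilon,d_C\}$.

**Theorem 1.** *For every $m\ge2$ there is $c_m\in(0,1)$ such that, whenever $d_m\le2^{d_1}$ and $0<\varepsilon\le c_m$,*
$$c_m\Gamma\ \le\ \max_{\rho\in\mathrm{Sep}}M^\varepsilon(\rho)\ \le\ 97\,\Gamma .$$
*The upper bound holds for all dimensions and all $\varepsilon\in(0,1]$.*

**Theorem 2.** *Under the same assumptions, both $\max_{\rho\in\mathrm{Sep}}M_S^\varepsilon(\rho)$ and $\max_{\rho\in\mathrm{Sep}}M_P^\varepsilon(\rho)$ lie between $c_m\Gamma_0$ and $2\Gamma_0$.*

Both lower bounds come from the following statement, proved in Section V.

**Proposition 3.** *For every $m\ge2$ there is $\kappa\in(0,1)$ with the following property. Let $d_m\le2^{d_1}$ and let $t\in[1,D]$ be real. Then there is $\rho\in\mathrm{Sep}$ such that every mixture $\sigma$ of $M$ product states with*
$$\|\sigma-\rho\|_1\le\frac\kappa{\sqrt t}\qquad\text{and}\qquad\lambda(\sigma,\rho)\le\frac{\kappa D}{d_m t} \tag{3}$$
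*has $M\ge\kappa Dt$.*

*Proof of Theorems 1 and 2.* The upper bounds follow from (F1), Lemma 7 and Theorem 8, since $\operatorname{rank}\rho\le D$. For the lower bounds set $c_m=\kappa^3/4$.

For Theorem 1, take $t=\min\{\kappa^2/\varepsilon^2,\ \kappa D/(d_m\varepsilon),\ D\}$, which lies in $[1,D]$. By (2), error at most $\varepsilon$ implies (3). Hence $M\ge\kappa Dt\ge\kappa^3\Gamma$.

For Theorem 2, take $t=\min\{\kappa^2/(4\varepsilon^2),D\}\in[1,D]$. Under either criterion, (2) gives $\|\sigma-\rho\|_1\le2\varepsilon\le\kappa/\sqrt t$ and $\lambda(\sigma,\rho)\le\varepsilon^2\le\kappa/t$. Thus (3) holds and $M\ge\kappa^3\Gamma_0/4$. ∎

### B. Consequences for the Known One-Shot Bounds

**Corollary 4.** *For two receivers the following hold.*

1. *For every separable $\rho$, every $\delta\ge0$ and every $\varepsilon\in(0,1]$,*
$$C_{U,F}^{2\delta+\varepsilon}(\rho)\le C^\delta_{\max}(\rho)+2\log(1/\varepsilon)+1.$$
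2. *If $0<\varepsilon\le c_2$ and $d\ge1/\varepsilon$, there is a separable $\rho$ on $\mathbb C^d\otimes\mathbb C^d$ such that, for every $\delta\ge0$,*
$$C_F^\varepsilon(\rho)\ge C^\delta_{\max}(\rho)+2\log(1/\varepsilon)-\log(1/c_2).$$
3. *If $d_A\le d_C\le2^{d_A}$, there is a separable $\rho$ such that every product decomposition of every state within purified distance $c_2/\sqrt{d_Ad_C}$ of $\rho$ has at least $c_2d_A^2d_C^2$ terms.*

*Proof.* For item 1, apply Lemma 7(2) to the optimizer of $C^\delta_{\max}(\rho)$, then use (2) and the triangle inequality. Item 2 follows from Theorem 1 and (1). Item 3 is Theorem 2 at $\varepsilon=c_2/\sqrt D$. ∎

Item 1 is the usual second-moment bound for soft covering. It lowers the coefficient $5/2$ of [3] to $2$, although its smoothing radius is smaller than the one stated there. Item 2 shows that no choice of radius permits a coefficient below $2$. Item 3 shows that the cardinality bounds of [3] can be improved by at most a constant factor in these dimensions, even after smoothing at radius $c_2/\sqrt D$.

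**Example 5 (Leaving the support saves a quarter of the seed).** Let $d_A\le d_C\le2^{d_A}$, with $D$ large, and take $\varepsilon=D^{-1/2}$. Theorem 2 gives a target with $M_S^\varepsilon(\rho)\ge c_2D^2$. By Theorem 1, the same target has $M^\varepsilon(\rho)\le97d_AD^{3/2}$. The ratio is $\Omega(\sqrt{d_C/d_A})$. For $d_C=2^{d_A}$, a protocol that stays in the support needs $2\log D-O(1)$ bits, while $\frac32\log D+O(\log\log D)$ bits suffice in general.

**Remark 6.** Some exponential restriction on the dimensions is necessary. For two receivers, round the vectors on $A$ in a pure decomposition to an $\varepsilon/2$-net, and merge the terms that share a net point. This gives $M^\varepsilon(\rho)\le(5/\varepsilon)^{2d_A}$ for every $d_C$. At fixed $\varepsilon$, the lower bound of Theorem 1 must therefore fail once $\log d_C$ is a large enough multiple of $d_A$.

### C. Technical Difficulties

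Suppose the support of the target confines its product components to a known family. A simulator with error $\varepsilon$ may still move those components by about $\sqrt\varepsilon$, because leakage is quadratic in the displacement. These movements are much larger than the error budget, so a converse cannot simply round them away.

They can also be useful. In Section IV, one receiver chooses displacements whose first-order effect cancels the sampling error exactly. Only a positive second-order term remains.

In Section V, we construct targets for which the first-order effect of moving one component is confined to a few lines of an array. We then place random signs in the array so that each line meets few of them. The limit on how thinly the signs can be spread produces the same term $D^2/(d_m\varepsilon)$ that the code achieves.

## IV. Achievability

### A. Soft Covering

We include the standard second-moment argument for completeness. See [4] for more general bounds.

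**Lemma 7.** *Let $\rho=\sum_xp_x\omega_x$ be a mixture of product states with all $p_x>0$, and let $r=\operatorname{rank}\rho$.*

1. *Some uniform mixture $\sigma$ of $\lceil r/\varepsilon^2\rceil$ of the $\omega_x$ has $\|\sigma-\rho\|_1\le\varepsilon$ and $P(\sigma,\rho)\le\varepsilon$.*
2. *If $\omega_x\le2^k\tau$ for a state $\tau$ and all $x$, then some uniform mixture $\sigma$ of $\lceil2^k/\varepsilon^2\rceil$ of them has $\|\sigma-\rho\|_1\le\varepsilon$.*

*Repetitions are allowed in both cases.*

*Proof.* Let $\sigma$ be the average of $M$ independent draws. For a state $\tau$ whose support contains that of $\rho$, put $\chi=\|\tau^{-1/2}(\sigma-\rho)\|_2^2$. Hölder's inequality and independence give
$$\|\sigma-\rho\|_1^2\le\chi,\qquad\mathbb E\chi\le\frac1M\sum_xp_x\operatorname{Tr}[\omega_x^2\tau^{-1}].$$
For item 1, take $\tau=\rho$. Since $\omega_x^2\le\omega_x$, we have $\mathbb E\chi\le r/M$. Also $\operatorname{Tr}[\sigma^2\rho^{-1}]=1+\chi$, so (F2) gives $P(\sigma,\rho)^2\le\chi$. For item 2, $\omega_x^{1/2}\tau^{-1}\omega_x^{1/2}\le2^kI$, so $\mathbb E\chi\le2^k/M$. ∎

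### B. Corrected Sampling

**Theorem 8.** *Let $\rho\in\mathrm{Sep}$ have rank $r$ and let $\varepsilon\in(0,1]$. There is a mixture $\sigma$ of at most $\lceil96\,rD/(d_m\varepsilon)\rceil$ pure product states with*
$$\rho\le(1+\varepsilon/2)\,\sigma\qquad\text{and}\qquad\|\sigma-\rho\|_1\le\varepsilon.$$

The proof needs a sample that is both well conditioned and accurate on average. The following lemma provides one, by the method of [20]–[23].

**Lemma 9.** *Let $p$ be a distribution on a finite set. Let $\phi_x\in\mathbb C^n$ satisfy $\sum_xp_x\phi_x\phi_x^*=I$, and let $c_x$ be unit vectors in a finite-dimensional Hilbert space. For every integer $M\ge32n$ there are points $x_1,\dots,x_M$ and weights $w_j>0$ such that*
$$S=\sum_jw_j\phi_{x_j}\phi_{x_j}^*,\qquad E=\sum_xp_xc_x\phi_x^*-\sum_jw_jc_{x_j}\phi_{x_j}^*$$
*satisfy $S\ge I/32$ and $\|E\|_2^2\le6n/M$.*

*Proof.* We build positive semidefinite matrices $S_0=0,S_1,\dots,S_M$. Let $\beta_j$ be the unique number below the spectrum of $S_j$ with $\operatorname{Tr}(S_j-\beta_jI)^{-1}=1$. Thus $\beta_0=-n$.

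At step $j$, put $Z=(S_{j-1}-\beta_{j-1}I)^{-1}$ and
$$h_j(x)=\frac13\Big(1+\phi_x^*Z\phi_x+\frac{\phi_x^*Z^2\phi_x}{\operatorname{Tr}Z^2}\Big).$$
Then $\sum_xp_xh_j(x)=1$. Draw $x_j$ with probability $p_xh_j(x)$, and set
$$v=\frac{\phi_{x_j}}{\sqrt{h_j(x_j)}},\qquad S_j=S_{j-1}+vv^*,\qquad w_j=\frac1{Mh_j(x_j)}.$$
We have $v^*Zv\le3$. The variable $y_j=v^*Z^2v/\operatorname{Tr}Z^2$ lies in $[0,3]$ and has conditional mean $1$ given the past.

Let $Z'=(S_j-\beta_{j-1}I)^{-1}$, so that $0<Z'\le Z\le I$. The Sherman–Morrison formula gives
$$\operatorname{Tr}Z'=1-\frac{v^*Z^2v}{1+v^*Zv}\le1-\frac{y_j}4\operatorname{Tr}Z^2.$$
Take $g=y_j/8<1/2$. Since $Z'\le I$, the number $\beta_{j-1}+g$ is still below the spectrum of $S_j$. Using $z/(1-gz)\le z+2gz^2$ for $z\in[0,1]$, and $\operatorname{Tr}Z'^2\le\operatorname{Tr}Z^2$, we get
$$\operatorname{Tr}\big(S_j-(\beta_{j-1}+g)I\big)^{-1}\le\operatorname{Tr}Z'+2g\operatorname{Tr}Z^2\le1.$$
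Hence $\beta_j\ge\beta_{j-1}+y_j/8$.

The martingale $\sum_j(y_j-1)$ has variance at most $2M$. By Chebyshev's inequality, $\sum_jy_j\ge M/2$ with probability at least $1-8/M\ge3/4$. On this event $\beta_M\ge M/16-n\ge M/32$, and so $S=S_M/M\ge I/32$.

Finally, $c_{x_j}\phi_{x_j}^*/h_j(x_j)$ has conditional mean $\sum_xp_xc_x\phi_x^*$. The conditional mean of its squared Frobenius norm is $\sum_xp_x\|\phi_x\|^2/h_j(x)\le3n$. Orthogonality of martingale differences gives $\mathbb E\|E\|_2^2\le3n/M$. Thus $\|E\|_2^2\le6n/M$ with probability at least $1/2$, and the two events intersect. ∎

*Proof of Theorem 8.* Group the first $m-1$ receivers as $A$, of dimension $D/d_m$, and call the last one $C$. Write
$$\rho=\sum_xp_x\,a_xa_x^*\otimes c_xc_x^*,$$
where $p_x>0$, the $c_x$ are unit vectors and the $a_x$ are unit product vectors.

*Step 1: Linearization.* The coordinate functions $x\mapsto a_{x,k}c_{x,l}$ span a space of dimension $r$. The functions
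$$x\mapsto a_{x,i}\,\overline{a_{x,k}c_{x,l}}$$
therefore span a subspace of $L^2(p)$ of dimension $n\le rD/d_m$. Choose an orthonormal basis of this subspace, and let the row vector $\phi_x^*$ list its values at $x$. Then $\sum_xp_x\phi_x\phi_x^*=I$. Each displayed function is a fixed linear combination of the entries of $\phi_x^*$. Hence there is a linear map $\Lambda$ with
$$\Lambda(f\phi_x^*)=a_xa_x^*\otimes fc_x^*\qquad\text{for all }f\in C\text{ and all }x.$$

*Step 2: Cancelling the sampling error.* Apply Lemma 9 with $M=\lceil96n/\varepsilon\rceil$. Abbreviate the subscript $x_j$ to $j$, and set $e_j=ES^{-1}\phi_j\in C$. Then
$$\sum_jw_je_j\phi_j^*=E,\qquad\sum_jw_j\|e_j\|^2=\operatorname{Tr}[ES^{-1}E^*]\le\frac{192n}M\le2\varepsilon.$$
The first identity says that $\sum_jw_j(c_j+e_j)\phi_j^*=\sum_xp_xc_x\phi_x^*$. Applying $\Lambda$ gives
$$\sum_jw_j\,a_ja_j^*\otimes(c_j+e_j)c_j^*=\rho. \tag{4}$$

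*Step 3: Restoring positivity.* Average (4) with its adjoint and complete the square. With $b_j=c_j+e_j/2$, this gives
$$\sum_jw_j\,a_ja_j^*\otimes b_jb_j^*=\rho+R,\qquad R=\frac14\sum_jw_j\,a_ja_j^*\otimes e_je_j^*.$$
Here $R\ge0$ and $\zeta=\operatorname{Tr}R\le\varepsilon/2$. The state $\sigma=(\rho+R)/(1+\zeta)$ is a mixture of at most $M$ pure product states. It satisfies $\rho\le(1+\zeta)\sigma$ and $\|\sigma-\rho\|_1\le2\zeta$. ∎

The corrections $e_j$ are computed once, when the code is designed. The protocol itself uses only local preparations.

## V. Converse

We now prove Proposition 3. If $d_1<10$, then $D\le2^{9m}$ and the claim holds for any $\kappa\le2^{-18m}$, since $M\ge1$. From now on assume $d_1\ge10$.

### A. Two Probabilistic Lemmas

The first lemma lets a receiver attach one of exponentially many labels to an arbitrary vector, at the cost of a constant factor in dimension.

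**Lemma 10.** *Let $\eta=2^{-20}$. For every $n\ge2$ there are $2^{10n}$ isometries $T_j:\mathbb C^n\to\mathbb C^{2n}$ such that*
$$\|(T_j-T_k)v\|\ge\eta\|v\|\qquad\text{for all }j\ne k\text{ and all }v.$$

*Proof.* Fix an isometry $T'$ and let $T$ be a Haar-random isometry. For a fixed unit vector $v$, the vector $Tv$ is uniform on the sphere of $\mathbb C^{2n}$. The event $\|Tv-T'v\|\le3\eta$ implies $1-|\langle Tv,T'v\rangle|^2\le9\eta^2$, which has probability $(9\eta^2)^{2n-1}$.

If $\|(T-T')v\|<\eta$ for some unit $v$, then the preceding event occurs at a point of a fixed $\eta$-net. By (F3), this has probability at most
$$(3/\eta)^{2n}(3\eta)^{4n-2}\le(3^6\eta)^n<2^{-10n}.$$
Any admissible family with fewer than $2^{10n}$ members can therefore be extended. ∎

The second lemma gives a sign matrix that cannot be matched on most entries by a matrix of small trace norm.

**Lemma 11.** *There is an absolute constant $K_0$ such that, for every integer $t\ge1$, some $s\in\{\pm1\}^{t\times t}$ satisfies*
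$$\sum_{j,k}\min\{2,|s_{jk}-Y_{jk}|\}\ \ge\ \frac{t^2}2-K_0\sqrt t\,\|Y\|_1\qquad\text{for all }Y\in\mathbb C^{t\times t}.$$

*Proof.* Taking the entrywise real part of $Y$ increases neither the left side nor $\|Y\|_1$. It is therefore enough to treat real $Y$.

Let $\varphi$ clip a real number to $[-1,1]$. By (F4), trace-norm duality and (F3), there is $K_0$ such that, for every $\varrho>0$,
$$\mathbb E\sup_{\|Y\|_1\le\varrho}\sum_{j,k}s_{jk}\varphi(Y_{jk})\le2\varrho\,\mathbb E\|s\|_\infty\le K_0\varrho\sqrt t.$$
Take $\varrho=t^{3/2}/(2K_0)$, and fix $s$ for which the supremum is at most $t^2/2$. Since
$$1-s_{jk}\varphi(Y_{jk})=|s_{jk}-\varphi(Y_{jk})|\le\min\{2,|s_{jk}-Y_{jk}|\},$$
the claim follows when $\|Y\|_1\le\varrho$. For larger $\|Y\|_1$ its right side is negative. ∎

### B. The Target State

**The support pattern.** Put
$$q_i=\lfloor d_i/10\rfloor\ge d_i/20,\qquad\mathcal R=\prod_i\{0,\dots,q_i-1\},\qquad Q=|\mathcal R|\ge D/20^m.$$
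For now let $t$ be an integer with $1\le t\le Q$. We index the entries of a $Q\times Q$ matrix by $x=(x^0,x^1)\in\mathcal R\times\mathcal R$. A *line* is a set of entries obtained by varying one of the $2m$ coordinates $x_i^b$ and fixing the others.

Divide $\mathcal R$ into classes according to the sum of the coordinates modulo $q_m$. Each class has $Q/q_m$ elements. Two elements that differ in exactly one coordinate lie in different classes, because $q_i\le q_m$.

List $\mathcal R$ one class after another. Cut $\lfloor Q/t\rfloor$ disjoint runs $G_1,G_2,\dots$ of $t$ consecutive elements from the list, and define
$$\Omega=\bigcup_gG_g\times G_g,\qquad N=|\Omega|\ge Qt/2,\qquad\ell=\frac{tq_m}Q+2.$$
A run meets at most $\ell$ classes. Along a line one of $x^0,x^1$ is fixed, and it determines the run. Hence
$$\text{every line contains at most }\ell\text{ points of }\Omega. \tag{5}$$

Place a copy of the matrix from Lemma 11 on each block $G_g\times G_g$. This defines signs $s_x$ for $x\in\Omega$. The trace norms of disjoint diagonal blocks of a matrix sum to at most the trace norm of that matrix. So every $Q\times Q$ matrix $Y$ satisfies
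$$\sum_{x\in\Omega}\min\{2,|s_x-Y_x|\}\ge\frac N2-K_0\sqrt t\,\|Y\|_1. \tag{6}$$

**The local states.** Choose three mutually orthogonal subspaces of $A_i$:

- a data space $V_i$ with orthonormal basis $|b,j\rangle$, where $b\in\{0,1\}$ and $0\le j<q_i$;
- two check spaces $V_i^0$ and $V_i^1$, each of dimension $4q_i$.

Let $\Pi_i,\Pi_i^0,\Pi_i^1$ be their projectors.

Receiver $i$ will check receiver $i+1$, with indices read cyclically. We have $q_{i+1}\le d_m\le2^{d_i}\le2^{20q_i}$. Lemma 10 with $n=2q_i$ therefore provides, for each $(i,b)$, isometries
$$T_{i,b,j}:V_i\to V_i^b,\qquad0\le j<q_{i+1},$$
with the separation property stated there.

For $x\in\Omega$ define the unit vectors
$$v_1(x)=\frac{s_x|0,x_1^0\rangle+|1,x_1^1\rangle}{\sqrt2},\qquad v_i(x)=\frac{|0,x_i^0\rangle+|1,x_i^1\rangle}{\sqrt2}\quad(i>1),$$
$$a_i(x)=\frac1{\sqrt3}\Big(v_i(x)+T_{i,0,x_{i+1}^0}v_i(x)+T_{i,1,x_{i+1}^1}v_i(x)\Big).$$
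The target is
$$\rho=\frac1N\sum_{x\in\Omega}\ \bigotimes_{i=1}^ma_i(x)a_i(x)^*.$$

**Reading the signs.** For an operator $X$ on the joint system, let $B(X)$ be the $Q\times Q$ submatrix with entries
$$B(X)_x=\Big(\bigotimes_i\langle0,x_i^0|\Big)X\Big(\bigotimes_i|1,x_i^1\rangle\Big).$$
Then
$$\|B(X)\|_1\le\|X\|_1,\qquad B(\rho)_x=\frac{s_x}{6^mN}\quad(x\in\Omega). \tag{7}$$

**The penalty.** On $A_i$, put $L_{i,b,j}=\Pi_i^b-T_{i,b,j}\Pi_i$ and $H_{i,b,j}=L_{i,b,j}^*L_{i,b,j}$. Then $0\le H_{i,b,j}\le2I$. The inequality $\|f\|^2+\|f'\|^2\ge\frac12\|f-f'\|^2$ and Lemma 10 give
$$H_{i,b,j}+H_{i,b,k}\ge\frac{\eta^2}2\,\Pi_i\qquad(j\ne k). \tag{8}$$
Define
$$W=\sum_{i=1}^m\sum_{b=0}^1\sum_{j=0}^{q_{i+1}-1}(H_{i,b,j})_{A_i}\otimes|b,j\rangle\langle b,j|_{A_{i+1}},$$
with the identity on the remaining systems. For fixed $(i,b)$ the sum over $j$ has norm at most $2$, so $0\le W\le4mI$.

The vector $a_{i+1}(x)$ has a component on $|b,j\rangle$ only when $j=x_{i+1}^b$. For that $j$ we have $L_{i,b,j}a_i(x)=0$. Thus $W\rho=0$, and every state $\sigma$ satisfies
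$$\operatorname{Tr}[W\sigma]\le4m\,\lambda(\sigma,\rho). \tag{9}$$

### C. The Contribution of One Seed Value

A receiver can weaken its check by putting little weight on its data space. The next lemma shows that doing so reduces the contribution to $B$ by enough to compensate.

**Lemma 12.** *Let $\omega=\bigotimes_i\alpha_i$ be any product state, and put $\xi=4\eta^{-2}\operatorname{Tr}[W\omega]$. Then $B(\omega)$ is the sum of*

1. *a matrix with at most one nonzero entry;*
2. *$2m$ matrices, each supported on a line and of Frobenius norm at most $\sqrt\xi$;*
3. *a matrix of trace norm at most $4^m\xi$.*

*Proof.* Let $\mu_i=\operatorname{Tr}[\Pi_i\alpha_i]\le1$. For each $(i,b)$, let $z_i^b$ be a value of $j$ that minimizes $\operatorname{Tr}[H_{i-1,b,j}\alpha_{i-1}]$. By (8), this trace is at least $\eta^2\mu_{i-1}/4$ for every other $j$. Define
$$P_{i,b}=|b,z_i^b\rangle\langle b,z_i^b|,\qquad P'_{i,b}=\sum_{j\ne z_i^b}|b,j\rangle\langle b,j|,\qquad\theta_{i,b}=\operatorname{Tr}[P'_{i,b}\alpha_i].$$
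All terms of $W$ are positive semidefinite, so
$$\mu_{i-1}\theta_{i,b}\le\xi,\qquad\theta_{i,b}\le\mu_i. \tag{10}$$

For $J\subseteq\{1,\dots,m\}\times\{0,1\}$, let $P^J_{i,b}$ equal $P'_{i,b}$ if $(i,b)\in J$, and $P_{i,b}$ otherwise. Then
$$B(\omega)=\sum_JB_J,\qquad B_J=B\Big(\bigotimes_iP^J_{i,0}\,\alpha_i\,P^J_{i,1}\Big).$$
For projectors $\Pi,\Pi'$, Hölder's inequality gives $\|\Pi\alpha\Pi'\|_1\le\sqrt{\operatorname{Tr}[\Pi\alpha]\operatorname{Tr}[\Pi'\alpha]}$. Therefore
$$\|B_J\|_1\le\prod_{(i,b)\in J}\sqrt{\theta_{i,b}}\ \prod_{(i,b)\notin J}\sqrt{\mu_i}. \tag{11}$$

If $J=\emptyset$, then $B_J$ is supported on the single entry $z=(z^0,z^1)$.

If $J=\{(i,b)\}$, then $B_J$ is supported on a line through $z$. By (10) and (11), $\|B_J\|_2\le\|B_J\|_1\le\sqrt{\theta_{i,b}\mu_{i-1}}\le\sqrt\xi$.

If $|J|\ge2$, choose two elements of $J$. For its other elements, replace $\theta_{i,b}$ by $\mu_i$ in (11). There are two cases.

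- The chosen elements are $(i,0)$ and $(i,1)$. Receiver $i-1$ supplies a factor $\mu_{i-1}$, so $\|B_J\|_1\le\mu_{i-1}\sqrt{\theta_{i,0}\theta_{i,1}}\le\xi$.
- They are $(i,b)$ and $(k,b')$ with $i\ne k$. Every receiver $l$ supplies at least one factor $\sqrt{\mu_l}$. Since $i-1\ne k-1$, we get $\|B_J\|_1\le\sqrt{\theta_{i,b}\mu_{i-1}}\sqrt{\theta_{k,b'}\mu_{k-1}}\le\xi$.

There are fewer than $4^m$ sets $J$ with $|J|\ge2$, which proves item 3. ∎

### D. Proof of Proposition 3

Let $\sigma$ be a mixture of $M$ product states. Write $\Delta=\|\sigma-\rho\|_1$ and $\lambda=\lambda(\sigma,\rho)$. Apply Lemma 12 to each component. By (9), the weighted average $\bar\xi$ of the resulting parameters is at most $16m\eta^{-2}\lambda$.

Averaging the three parts gives $B(\sigma)=B_0+B_1+B_2$, where $B_0$ has at most $M$ nonzero entries and
$$\sum_{x\in\Omega}|(B_1)_x|\le2m\sqrt{\ell\bar\xi},\qquad\|B_2\|_1\le4^m\bar\xi. \tag{12}$$
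The first inequality uses (5), the Cauchy–Schwarz inequality on each line, and concavity of the square root.

Put $Y=6^mN\big(B(\rho-\sigma)+B_2\big)$. By (7) and (12),
$$\|Y\|_1\le6^mN(\Delta+4^m\bar\xi),\qquad s_x-Y_x=6^mN(B_0+B_1)_x\quad(x\in\Omega).$$
Each nonzero entry of $B_0$ contributes at most $2$ to the left side of (6). Hence
$$\frac N2-K_0\sqrt t\,\|Y\|_1\le2M+6^mN\cdot2m\sqrt{\ell\bar\xi}.$$
Since $\lambda\le\Delta$, there is a constant $K_m$ depending only on $m$ such that
$$\frac{2M}N\ \ge\ \frac12-K_m\big(\sqrt t\,\Delta+\sqrt{\ell\lambda}\big). \tag{13}$$

Now assume (3). Then $\sqrt t\,\Delta\le\kappa$ and $\lambda\le\Delta\le\kappa$. Also $q_m/Q\le20^{m-1}d_m/D$, so
$$\ell\lambda\le(20^{m-1}+2)\kappa.$$
If $\kappa$ is small enough in terms of $m$, the right side of (13) is at least $1/4$. Therefore $M\ge N/8\ge Qt/16$.

Finally, for a real $t\in[1,D]$, run the construction with the integer $t'=\min\{\lfloor t\rfloor,Q\}$. We have $t/20^m\le t'\le t$, so (3) for $t$ implies (3) for $t'$. It follows that
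$$M\ge\frac{Qt'}{16}\ge\frac{Dt}{16\cdot400^m}.$$
Decreasing $\kappa$ once more, if necessary, completes the proof. ∎

## VI. Conclusion and Open Problems

We have determined the worst-case one-shot cost of distributed source simulation up to an additive constant, for a fixed number of receivers, small error and $d_m\le2^{d_1}$. For two receivers of equal dimension, the better of soft covering and exact preparation is optimal. When one receiver is much larger than the rest combined, there is a range of errors in which it can cancel the sampling error at the cost of a small leakage. In that range the coefficient of $\log(1/\varepsilon)$ drops from two to one.

Three questions remain.

1. Our converse applies to uniform seeds and is matched by them when $\Gamma=D/\varepsilon^2$. The other two codes use non-uniform seeds, and we do not know the optimal uniform cost in those regimes.
2. For $d_C$ far beyond $2^{d_A}$, the answer must pass from Theorem 1 to a bound independent of $d_C$, as in Remark 6. We have not determined this transition.
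3. Our hard targets depend on $\varepsilon$ and are not tensor powers. It is open whether the same three regimes describe the worst-case trade-off between rate and error exponent for memoryless sources.
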